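# Adaptive Step Sizes Cannot Replace Optimism: Nearly Tight Regret Bounds for Order-Preserving Learning in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha and Luo (2026) showed that adapting the step size of Optimistic Hedge reduces its self-play regret in games with $n$ players and $d$ actions from $2^{\Omega(nd)}$ to $O(\sqrt n\log d)$. We ask whether optimism is still needed once step sizes may adapt. Call play *order-preserving* if no player ever favors an action over one with smaller cumulative loss. This covers plain Hedge under every choice of step sizes, even by a planner who knows the game. We construct two-player zero-sum games with $\mathrm{poly}(T)$ actions in which all order-preserving play incurs regret $\Omega(\sqrt{T/\log T})$ within $T$ rounds. For $n\ge5$ players, we prove a lower bound of $\Omega(\min\{d,\sqrt T\}^{1-4/n})$. We nearly match it with an uncoupled order-preserving algorithm whose regret is $O(\sqrt n\,d\log d)$ in every general-sum game, at every horizon. Thus constant regret does not require inverting the ranking of actions, but forbidding inversions raises the dependence on $d$ from logarithmic to essentially linear.

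## 1 Introduction

When all players of a game have small external regret, their average joint play is an approximate coarse correlated equilibrium. Hedge guarantees regret $O(\sqrt{T\log d})$ against any opponents (Freund and Schapire, 1997). The known general-purpose improvements under self-play rely on *optimism*, which adds a prediction of the next loss to the update (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015).

Cautiously Adaptive Optimistic Hedge (CAOH) of Ha and Luo (2026) shows that step sizes also matter a great deal. It changes only the step size of Optimistic Hedge, and it replaces an exponential lower bound (Dagan et al., 2026) with an $O(\sqrt n\log d)$ upper bound.

That paper also suggests that step sizes might do the job of optimism. Its decomposition of soft regret (Lemma C.1) has two terms that can be negative, one from optimism and one from changes in the step size. Its Theorem F.1 shows that step-size feedback is strong enough to *create* linear regret. Feedback of the opposite sign might then remove the $\sqrt T$ regret of plain Hedge, for which the known lower bound assumes a constant step size (Chen and Peng, 2020). This leads to our question:

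> *Once step sizes may adapt, how much regret can be avoided without optimism?*

**Contributions.** Whatever its step size, Hedge ranks actions by cumulative loss. We study all dynamics with this property and obtain three results.

- **Step sizes cannot accelerate Hedge in the worst case.** In a two-player zero-sum game with $\mathrm{poly}(T)$ actions, all such dynamics incur regret $\Omega(\sqrt{T/\log T})$. CAOH has regret $O(\log T)$ in the same game.
- **The dependence on $d$ is essentially linear at best.** For $n\ge5$, the worst-case regret is $\Omega(\min\{d,\sqrt T\}^{1-4/n})$.
- **This dependence is attainable up to a logarithm.** An uncoupled algorithm that never inverts the ranking has regret $O(\sqrt n\,d\log d)$ in all general-sum games. For $d=2$, it is plain Hedge with adaptive step sizes.

## 2 Related work

| Reference | Dynamics | Step sizes | Self-play regret |
|---|---|---|---|
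| Chen and Peng (2020) | Hedge | constant | $\Omega(\sqrt T)$ |
| Dagan et al. (2026) | Optimistic Hedge | constant | $2^{\Omega(nd)}$ |
| Ha and Luo (2026) | Optimistic Hedge | adaptive | $O(\sqrt n\log d)$ |
| **Theorem 3.2** | all order-preserving | arbitrary | $\Omega(\sqrt{T/\log T})$, two-player zero-sum |
| **Theorem 3.3** | all order-preserving | arbitrary | $\Omega(\min\{d,\sqrt T\}^{1-4/n})$ |
| **Theorem 3.4** | Algorithm 1 | adaptive | $O(\sqrt n\,d\log d)$ |

*Table 1: Regret bounds with and without inversions of the ranking.*

**Fast rates with optimism.** Daskalakis et al. (2021) obtained polylogarithmic regret in general-sum games. Liu et al. (2026) and Abbadi et al. (2026) removed the dependence on $T$. The bound $O(\sqrt n\log d)$ is attained by CAOH and by the MORM algorithm of Soleymani and Piliouras (2026). Tsuchiya (2026) showed that $\Theta(\min\{T,\log d\})$ is optimal for deterministic dynamics in matrix games.

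**Lower bounds without optimism.** The earlier bounds known to us each concern one algorithm. Chen and Peng (2020), the closest work, treat Hedge with a constant step size. Bailey and Piliouras (2019) treat gradient descent with a fixed step size. Daskalakis and Pan (2014) obtain slower rates than ours for fictitious play with adversarial tie-breaking. A recent preprint (arXiv:2612.48891) determines how much optimism last-iterate convergence needs at constant step sizes.

**The power of step sizes.** Step sizes alone can accelerate convex minimization (Altschuler and Parrilo, 2025). Shugart and Altschuler (2025) showed that negative step sizes make unconstrained gradient descent-ascent converge. They note that nonnegative step sizes $\alpha,\beta$ fail because the update has determinant $1+\alpha\beta$. Cheung and Piliouras (2019) used volume expansion to study learning in zero-sum games. Our lower bounds use the same determinant. We show that it governs a *single* trajectory from uniform play, under *every* order-preserving response.

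**Tools for the upper bound.** We adapt the reciprocal power potential and the Hellinger analysis of Soleymani and Piliouras (2026). Slowing down players whose regret is very negative is the cautiousness principle of Soleymani et al. (2025). The new ingredients are a lookahead based on the Lipschitz envelope of McShane (1934) and a bound on the cost of near-ties.

## 3 Problem setup, algorithm, and main results

### 3.1 Setup and notation

There are $n$ players with at most $d\ge2$ actions each and losses in $[0,1]$. In round $t$, they simultaneously choose mixed strategies $x_i^t$. Player $i$ observes the vector $\ell_i^t$ of its expected losses against $x_{-i}^t$. We write
$$L_i^t=\sum_{s\le t}\ell_i^s,\qquad R_i^t=\sum_{s\le t}\langle x_i^s,\ell_i^s\rangle-\min_aL_{i,a}^t .$$
Unmarked norms are Euclidean. The symbols $c$, $C$, and $\lesssim$ denote or hide absolute constants. A two-player game is zero-sum if its two losses have a constant sum.

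**Definition 3.1 (Order-preserving play).** A sequence of strategy profiles is *order-preserving* if every $x_i^1$ is uniform and, for all players $i$, actions $a,b$, and $t\ge1$,
$$L_{i,a}^t<L_{i,b}^t\quad\Longrightarrow\quad x_{i,a}^{t+1}\ge x_{i,b}^{t+1}.$$

The main example is CAOH with its optimistic term removed and its step-size rule left arbitrary:
$$x_i^{t+1}=\operatorname{softmax}(-L_i^t/\beta_i^{t+1}),\qquad \beta_i^{t+1}>0. \tag{1}$$
Started uniformly, fictitious play with any tie-breaking and regret matching with a uniform default are also order-preserving. So is follow-the-regularized-leader with any time-varying permutation-invariant regularizers, since swapping two inverted probabilities would improve its objective. Optimism, discounting, and alternating updates can violate the definition.

### 3.2 Order-Preserving Lookahead

Our algorithm tracks a *slack* $s_a$ for each action, equal to a budget $S$ minus the regret to that action. It extrapolates the slacks $\tau$ rounds ahead, but shortens the extrapolation wherever one action would come too close to overtaking another.

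> **Algorithm 1: Order-Preserving Lookahead (OPL), for one player**
>
> **Input:** $\eta>0$, $p=2+\log d$, and $S=40p/\eta$.
>
> **Initialize:** $s^0=S\mathbf 1$ and $u^0=0$.
>
> **For** $t=0,1,2,\ldots$:
> 1. Set $\sigma^t=\min_as_a^t$ and $\tau^t=\eta\sigma^t/p$.
> 2. Set $h_a^t=\min_b\{\tau^tu_b^t+\tfrac12|s_a^t-s_b^t|\}$ for each action $a$.
> 3. Play $x_a^{t+1}\propto(s_a^t+h_a^t)^{-p}$ and observe $\ell^{t+1}$.
> 4. Set $u^{t+1}=\ell^{t+1}-\langle x^{t+1},\ell^{t+1}\rangle\mathbf 1$ and $s^{t+1}=s^t+u^{t+1}$.

The analysis shows that $s_a^t+h_a^t$ stays positive under self-play. Since $h_a^t$ is a $\frac12$-Lipschitz function of $s_a^t$, the sum $s_a^t+h_a^t$ is a strictly increasing function of $s_a^t$. Also $s_a^t-s_b^t=L_a^t-L_b^t$. Hence $x_a^{t+1}$ is a positive, strictly decreasing function of $L_a^t$, and OPL is order-preserving. With two actions, every such strategy has the form (1).

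### 3.3 Main results

**Theorem 3.2 (No acceleration in zero-sum games).** For every sufficiently large $T$, there is a two-player zero-sum game with at most $2T^8$ actions per player in which all order-preserving play satisfies
$$\max_{t\le T}\,(R_1^t+R_2^t)\ge c\sqrt{T/\log T}.$$

**Theorem 3.3 (Nearly linear lower bound).** For all $n\ge5$, $d\ge2$, and $T\ge1$, there is an $n$-player game with at most $d$ actions per player in which all order-preserving play satisfies
$$\max_i\max_{t\le T}R_i^t\ge c\,\min\{d,\sqrt T\}^{1-4/n}.$$

Both bounds hold for every sequence allowed by Definition 3.1. In particular, the step sizes in (1) may be random, different across players, and coordinated with full knowledge of the game. The next result shows that the hard games must grow with $T$.

**Theorem 3.4 (Constant regret under self-play).** There is an absolute constant $\gamma>0$ such that, if all players run OPL with $\eta=\gamma/(d\sqrt n)$, then for every game, player $i$, and horizon $T$,
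$$R_i^T\le C\sqrt n\,d\log d .$$

For $\max\{5,\log d\}\le n\le\operatorname{polylog}d$, Theorems 3.3 and 3.4 and the standard Hedge bound identify the optimal regret of order-preserving play as $\widetilde\Theta(\min\{d,\sqrt T\})$. For $d=2$, Theorem 3.4 gives plain Hedge regret $O(\sqrt n)$. Adaptive step sizes therefore do circumvent the two-action lower bound of Chen and Peng (2020).

## 4 Analysis

We prove the theorems from six lemmas, whose proofs are in the appendices. For the lower bounds, we use losses in $[-7,7]$. Rescaling them to $[0,1]$ preserves all rankings and divides regrets by $14$.

### 4.1 From order preservation to expansion

Suppose actions are points on a sphere and their cumulative losses are linear, given by a vector $Y$. The mean of an order-preserving strategy must then point in the direction $-Y$. The player controls only its length, which acts as a step size.

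To discretize this, let $M$ consist of the $Hk$ points on the unit sphere in $\mathbb R^3$ with heights $-1+(2j-1)/H$ and longitudes $2\pi l/k$, for $j\in[H]$ and $l\in[k]$. Put $\delta=\pi/\sqrt H+\pi/k$. Write $\bar Y\in\mathbb R^2$ for the first two coordinates of $Y\in\mathbb R^3$.

Weights $w\in\mathbb R_+^M$ have *mass* $\sum_aw_a$ and *moment* $\sum_aw_aa$. They *follow* $Y$ if their mass is at most $1$ and $\langle a,Y\rangle<\langle b,Y\rangle$ implies $w_a\ge w_b$.

**Lemma 4.1 (Rigidity).** Every point of the sphere is within distance $\delta$ of $M$. If $w$ follows $Y$, has moment $v$, and $\bar Y\ne0$, then there are $\lambda,\lambda'\ge0$ with
$$\|\bar v+\lambda\bar Y\|\le\pi/k,\qquad \|v+\lambda'Y\|\le6\delta .$$

Let $o=(0,0,3/4)$. For $\delta\le1/20$, the first assertion gives
$$\min_{a\in M}\langle a-o,Y\rangle\le-\|Y\|/5. \tag{2}$$
Let $J$ be the planar rotation by $\pi/2$, and set $A_1=\operatorname{diag}(J,1)$ and $A_2=\operatorname{diag}(J,-1)=-A_1^\top$. The *sphere game* gives player $i\in\{1,2\}$ the loss $\langle a-o,A_i(b-o)\rangle$ for playing $a$ against $b$. It is zero-sum, and its losses have absolute value at most $49/16$.

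We also allow a *push* $\kappa_i^t\ge0$ in the direction $e_1=(1,0,0)$. If player $i$ uses weights of mass $\mu_i^t$ and moment $v_i^t$, the vectors that determine the rankings evolve as
$$Y_i^t=Y_i^{t-1}+\kappa_i^te_1+A_i(v_{-i}^t-\mu_{-i}^to),\qquad Y_i^0=0. \tag{3}$$
Up to pushes and discretization, each round multiplies $\langle\bar Y_1,\bar Y_2\rangle$ by $1+\lambda_1\lambda_2$. The offset $o$ forces both players to take nontrivial steps in the *same* rounds, so they cannot avoid this growth by taking turns.

**Lemma 4.2 (Expansion).** Suppose (3) holds and, for $t_0<t\le T$, the weights of player $i$ follow $Y_i^{t-1}$. Let $N=T-t_0$, $G\ge1$, and $\omega>0$. With all sums taken over $t_0<t\le T$, assume for $i=1,2$ that

1. $\|Y_i^t\|\le G$ for $t_0\le t\le T$, and $\langle\bar Y_1^{t_0},\bar Y_2^{t_0}\rangle\ge2\omega$;
2. $G\le N/100$ and $\sum_t(1-\mu_i^t)\le N/100$;
3. $\sum_t(\kappa_1^t+\kappa_2^t+2\pi/k)\le\omega/(2G)$ and $\delta\le\omega/(100G^2)$.

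Then $N\le1000\,G^2\log(G^2/\omega)$.

It remains to give the players an initial push that they cannot undo. A push generated by uniform play would not suffice, because they could return to uniform play after half a rotation and cancel it.

We instead use sets of identical actions to block other actions. Say that a set $\mathcal C$ *trails* $\mathcal C'$ after round $t$ if every action in $\mathcal C$ has strictly larger cumulative loss than every action in $\mathcal C'$. Order preservation then gives
$$x^{t+1}(\mathcal C)\le\frac{|\mathcal C|}{|\mathcal C'|}\,x^{t+1}(\mathcal C'). \tag{4}$$
The uniform strategy $x^1$ satisfies (4) unconditionally.

### 4.2 The lower bound in zero-sum games

**Proof (Theorem 3.2).** Set $H=k=T^2$ and $\epsilon=T^{-1/2}$. Each player has action classes $\mathcal C_0,\ldots,\mathcal C_4$, with $|\mathcal C_j|=T^{8-j}$ and $\mathcal C_4=M$. The table gives the loss of player $i$, whose own action indexes the rows.

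$$
\begin{array}{c|ccccc}
 &\mathcal C_0&\mathcal C_1&\mathcal C_2&\mathcal C_3&b\in M\\\hline
\mathcal C_0&0&7&5&3&1\\
\mathcal C_1&-7&0&7&5&3-b_1\\
\mathcal C_2&-5&-7&0&7&5-b_1\\
\mathcal C_3&-3&-5&-7&0&\epsilon\\
a\in M&-1&a_1-3&a_1-5&-\epsilon&\langle a-o,A_i(b-o)\rangle
\end{array}
$$

This game is zero-sum. Classes $\mathcal C_1$ and $\mathcal C_2$ supply the push, and $\mathcal C_3$ blocks the sphere until $\mathcal C_0$ blocks the push.

Let $K=\lfloor\sqrt{T/\log T}/200\rfloor$ and $t_0=16K$. Suppose that $R_1^t+R_2^t\le K$ for all $t\le T$. When computing a player's losses through round $t$, write $N_j$ for the opponent's cumulative probability on $\mathcal C_j$. The first round ensures $2N_0\ge1$.

*Step 1: Consequences of small regret.* Define $Y_i^t$ by (3), using the restrictions of the strategies to $M$ and the pushes $\kappa_i^t=x_{-i}^t(\mathcal C_1\cup\mathcal C_2)$. For $a\in M$,
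$$L_{i,a}^t=-N_0-3N_1-5N_2-\epsilon N_3+\langle a-o,Y_i^t\rangle .$$
Thus the restriction of $x_i^{t+1}$ follows $Y_i^t$. By (2), $\min_aL_{i,a}^t\le0$ for both players. Since $R_1^t+R_2^t=-\sum_i\min_aL_{i,a}^t$, each minimum is at least $-K$. Using (2) again, for both players and all $t\le T$,
$$N_0+N_1+N_2\le K,\qquad N_3\le K/\epsilon,\qquad\|Y_i^t\|\le5K. \tag{5}$$

*Step 2: The sphere is blocked through round $t_0$.* Subtracting rows of the table gives, for $a\in M$,
$$
\begin{aligned}
L(a)-L(\mathcal C_3)&\ge1-\epsilon t-4N_4,\\
L(\mathcal C_3)-L(\mathcal C_2)&\ge1-7(N_2+N_3+N_4),\\
L(\mathcal C_2)-L(\mathcal C_1)&\ge1-7(N_1+N_2).
\end{aligned}\tag{6}
$$
Since $\epsilon t_0+4t_0/T=o(1)$, induction using the first line and (4) gives $x_i^t(M)\le1/T$ for both players and all $t\le t_0$.

*Step 3: Both players are pushed.* Suppose one player puts total probability less than $1/10$ on $\mathcal C_1\cup\mathcal C_2$ through round $t_0$. By the third line of (6), the other player puts at most $1/T$ on $\mathcal C_2$ in each of these rounds. So $N_2\le1/10$ for both players.

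Since $1/10+2t_0/T<1/7$, induction using the second line gives $x_i^t(\mathcal C_3)\le1/T$ for $t\le t_0$. But then $t_0=\sum_jN_j\le K+2t_0/T$, which is false.

Therefore both $\bar Y_i^{t_0}$ have first coordinate at least $1/10-o(1)$ and second coordinate $o(1)$. For large $T$, their inner product is at least $2/250$.

*Step 4: The push is blocked afterwards.* For $j=1,2$ and $t\ge t_0$, the table and (5) give
$$L(\mathcal C_j)-L(\mathcal C_0)\ge N_3+N_4-14(N_0+N_1+N_2)\ge t-15K>0 .$$
By (4) and $N_0\le K$, it follows that $\sum_{t>t_0}\kappa_i^t\le2K/T$.

*Step 5: Expansion.* Apply Lemma 4.2 with $G=5K$ and $\omega=1/250$. Its first assumption follows from Steps 1 and 3. The second holds because $K+K/\epsilon=o(T)$. The third holds because $(4K+2\pi)/T=o(1/K)$ and $\delta=O(1/T)=o(1/K^2)$. We obtain
$$T-16K\le25000K^2\log(6250K^2)\le\tfrac58T,$$
a contradiction for large $T$. ∎

### 4.3 The nearly linear lower bound

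A push comparable to the regret lets us use a much coarser sphere. Three additional players supply this push and decide when the sphere game starts. Fix $\Gamma=10^5$.

**Lemma 4.3 (Clock).** For integers $K\ge1$ and $D\ge20\Gamma K$, there is a three-player game with at most $2D+1$ actions per player and losses in $[-3,3]$ with the following property. One player has a set of *push* actions and another has an *open* action. Let $q^t$ and $g^t$ be their probabilities. If play is order-preserving and all regrets are at most $K$ at a horizon $T\ge200\Gamma K^2$, then some $t_0\le200\Gamma K^2$ satisfies
$$\tfrac12\Gamma K\le\sum_{t\le t_0}q^t\le40\Gamma K^2,\qquad \sum_{t_0<t\le T}q^t\le4K,$$
$$\max_{t\le t_0}g^t\le1/D,\qquad\sum_{t\le T}(1-g^t)\le200\Gamma K^2 .$$

The clock players can vary the total push by a factor of $80K$. We therefore attach several sphere games with different sensitivities.

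**Proof (Theorem 3.3).** Let $m=\lfloor(n-3)/2\rfloor$. For an integer $K\ge1$, set
$$r=(80K)^{1/m},\qquad T_\star=\lceil C_1r^2K^2\rceil,\qquad D=k=\lceil2000\,T_\star/K\rceil,\qquad H=10^{14},$$
where $C_1$ is a sufficiently large absolute constant.

Take the clock players and $m$ pairs of players with action set $M$. Any remaining player has zero loss. In pair $j\in\{0,\ldots,m-1\}$, member $i\in\{1,2\}$ has the following loss for playing $a$ against its partner's action $b$:
$$\big\langle a-o,\ \theta_j\mathbf 1\{\text{push}\}\,e_1+\mathbf 1\{\text{open}\}\,A_i(b-o)\big\rangle,\qquad\theta_j=\frac{2}{\Gamma r^j}.$$

Suppose all regrets stay at most $K$ through round $T_\star$, and take $t_0$ from Lemma 4.3. Since $\theta_0\sum_{t\le t_0}q^t\in[K,r^mK]$, some pair $j$ has
$$P:=\theta_j\sum_{t\le t_0}q^t\in[K,rK].$$
For this pair, define $Y_i^t$ by (3) with weights $g^tx_i^t$ and pushes $\kappa_i^t=\theta_jq^t$. Then $L_{i,a}^t=\langle a-o,Y_i^t\rangle$, so the weights in round $t$ follow $Y_i^{t-1}$.

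Each member's total push after $t_0$ is at most $8P/\Gamma$. The sphere game is zero-sum, so the pair's cumulative played losses always sum to at least $-3P$. By (2),
$$\tfrac15(\|Y_1^t\|+\|Y_2^t\|)\le2K+3P\le5P .$$
Moreover, each $\bar Y_i^{t_0}$ is within $t_0/D\le P/2000$ of $(P,0)$. Hence the first assumption of Lemma 4.2 holds with $G=25P$ and $\omega=P^2/4$.

The second assumption follows from Lemma 4.3 for large $C_1$. The third holds because
$$\frac{16P}{\Gamma}+\frac{2\pi T_\star}{k}\le\frac P{200},\qquad\delta\le\frac1{250000}.$$
The lemma gives $T_\star\le Cr^2K^2$, with $C$ independent of $C_1$. This is a contradiction for large $C_1$, so some regret exceeds $K$.

Both $\sqrt{T_\star}$ and the number of actions are at most $C_2K^{1+2/m}$ for an absolute constant $C_2$. If $\min\{d,\sqrt T\}\ge C_2$, take
$$K=\big\lfloor(\min\{d,\sqrt T\}/C_2)^{m/(m+2)}\big\rfloor$$
and use $m/(m+2)\ge1-4/n$. Otherwise, a player whose two actions have constant losses $0$ and $1$ proves the claim in the first round. ∎

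### 4.4 Constant regret under self-play

Since $R^t=S-\sigma^t$, it suffices to show that $\sigma^t\ge S/4$ for all players and times. We use induction. Fix $T\ge1$ and assume this bound for all $t<T$. Slacks change by at most $1$ per round, so
$$\sigma^t\ge S/5\quad\text{and}\quad\tau^t\ge8\qquad(0\le t\le T). \tag{7}$$
For one player, define
$$Z^t=\sum_a(s_a^t)^{1-p},\quad\Psi^t=(Z^t)^{1/(p-1)},\quad\nu_a^t=\frac{(s_a^t)^{-p-1}}{Z^t},\quad\|f\|_t^2=\sum_a\nu_a^tf_a^2 .$$
The choice of $p$ gives $1/\sigma^t\le\Psi^t\le e/\sigma^t$.

Call a pair $(a,b)$ a *near-tie* at time $t$ if $|s_a^t-s_b^t|\le2\tau^t|u_a^t-u_b^t|$. Let $\chi_a^t$ be the largest value of $|u_a^t-u_b^t|$ over near-ties $(a,b)$, allowing $b=a$. Any minimizer $b$ in the definition of $h_a^t$ does at least as well as $a$ itself, and so forms a near-tie with $a$. Consequently,
$$u_a^t-\chi_a^t\le h_a^t/\tau^t\le u_a^t. \tag{8}$$
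Thus $\chi$ bounds the part of the prediction given up to preserve the order. We track three sums:
$$V=p^2\sum_{t=1}^T\|u^t\|_t^2,\qquad B=p^2\sum_{t=1}^T\|\chi^t\|_t^2,\qquad E=\sum_{t=1}^T\|u^t-u^{t-1}\|_\infty^2 .$$
The next three lemmas assume (7) and $\eta\le1/20$.

**Lemma 4.4 (Potential inequality).** $\dfrac{p^2}{\eta}(\Psi^T-\Psi^0)+\dfrac V{32}\le6(B+\eta^2E)$.

**Lemma 4.5 (Prediction error under self-play).** For every player $i$,
$$E_i\lesssim1+\sum_{j=1}^n(V_j+B_j+\eta^2E_j).$$

**Lemma 4.6 (Cost of near-ties).** $B\lesssim\eta d\,\big(1+V+\sqrt{VE}\big)$.

Lemma 4.6 is the only source of the factor $d$. It holds because two actions can remain nearly tied only if their relative velocity keeps changing, and such changes are counted by $E$.

**Proof (Theorem 3.4).** Let $V,B,E$ now denote the maxima over players, and take $\gamma$ sufficiently small. Since $n\eta^2\le\gamma^2$, Lemma 4.5 gives $E\lesssim n(1+V+B)$. Substituting into Lemma 4.6 and using $\eta d\sqrt n=\gamma$ gives $B\lesssim\gamma(1+V+B)$. Hence
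$$B+\eta^2E\lesssim\gamma(1+V).$$
As $p^2/\eta=pS/40$ and $S\Psi_i^0\le e$, Lemma 4.4 yields, for every player $i$,
$$\frac p{40}\,(S\Psi_i^T-e)+\frac{V_i}{32}\le C\gamma(1+V). \tag{9}$$
Choosing a player with $V_i=V$ gives $V\lesssim p$. Substituting this back into (9) gives $S\Psi_i^T\le e+O(\gamma)\le4$ for every player. Therefore $\sigma_i^T\ge S/4$, which completes the induction. Finally, $R_i^T\le S=40\sqrt n\,d\,(2+\log d)/\gamma$. ∎

## 5 Conclusion

Adaptive step sizes improve Optimistic Hedge dramatically, but they cannot substitute for its optimism. Any algorithm with a self-play regret bound of $\mathrm{poly}(n,\log d,\log T)$ that starts uniformly must sometimes favor an action with a worse record. Without such inversions, constant regret remains possible, at a price essentially linear in $d$.

Two questions remain. For two players, our results place the optimal exponent of $d$ only between $1/16$ and $1$. For $d\ge3$, OPL is not of the form (1), so we do not know whether one step size per round suffices for horizon-independent regret in general-sum games.

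## Appendix A. Proofs of Rigidity and Expansion

**Proof (Lemma 4.1).** Assign to $a\in M$ the cell of points whose height is within $1/H$, and whose longitude is within $\pi/k$, of those of $a$. These cells tile the sphere and have equal areas by Archimedes' theorem. Since $|\cos\phi-\cos\phi'|\ge2(\phi-\phi')^2/\pi^2$ on $[0,\pi]$, each cell lies within geodesic distance $\delta$ of its point $a$. This proves the first assertion.

The weights $w$ are a nonnegative combination, of total mass at most $1$, of uniform distributions on their superlevel sets. Each such set $U$ has the property that $b\in U$ and $\langle a,Y\rangle<\langle b,Y\rangle$ imply $a\in U$. Distance to a ray is convex and positively homogeneous, so we may assume that $w$ is uniform on $U$.

*First bound.* On each circle of latitude, $U$ is empty, full, or a run of consecutive points. A full circle has horizontal mean zero.

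For a run, measure longitude from $-\bar Y$, oriented so that a farthest point has longitude $\phi\ge0$. The run contains all points in $(-\phi,\phi)$, so its other endpoint lies in $[-\phi,-\phi+2\pi/k]$. Its midpoint is therefore within angle $\pi/k$ of $-\bar Y$. Its horizontal mean is a multiple, in $[0,1]$, of the unit vector at that midpoint. Averaging over the circles gives the bound.

*Second bound.* Let $y=-Y/\|Y\|$, and let $\phi$ be the largest angle between $y$ and a point of $U$. The union $\Omega$ of the cells of $U$ contains the open cap of radius $(\phi-\delta)_+$ around $y$. It lies in the closed cap of radius $\phi+\delta$.

Cap area divided by squared radius is nonincreasing. Hence the inner cap covers a fraction of $\Omega$ that is at least
$$\left(\frac{(\phi-\delta)_+}{\phi+\delta}\right)^2\ge1-\frac{4\delta}{\phi+\delta}.$$
The component orthogonal to $y$ integrates to zero over the inner cap and has length at most $\phi+\delta$ on $\Omega$. So the centroid of $\Omega$ is within $4\delta$ of the line $\mathbb Ry$, and $v$ is within $5\delta$ of it.

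Finally, $\langle v,y\rangle$ is at least the average of $\langle a,y\rangle$ over $M$, which is at least $-\delta$. Thus $v$ is within $6\delta$ of the ray $\mathbb R_+y$. ∎

**Proof (Lemma 4.2).** Let $W^t=\langle\bar Y_1^t,\bar Y_2^t\rangle$ and $\varepsilon_t=2G(\kappa_1^t+\kappa_2^t+2\pi/k)$. The assumptions give $\sum_t\varepsilon_t\le\omega$ and $2\omega\le G^2$. We show by induction on $t\ge t_0$ that
$$W^t-\sum_{s=t+1}^T\varepsilon_s\ \ge\ \omega\prod_{s=t_0+1}^t(1+\lambda_1^s\lambda_2^s), \tag{10}$$
where $\lambda_i^s\ge0$ is the coefficient $\lambda$ from Lemma 4.1 in round $s$.

This holds at $t_0$. If it holds at $t-1$, then $W^{t-1}\ge\omega$, so $\|\bar Y_i^{t-1}\|\ge\omega/G>0$. Lemma 4.1 and (3) give
$$\bar Y_i^t-\xi_i=\bar Y_i^{t-1}-\lambda_{-i}^tJ\bar Y_{-i}^{t-1},\qquad\|\xi_i\|\le\kappa_i^t+\pi/k\le G .$$
Since $J$ is orthogonal and skew-symmetric, the two right-hand sides have inner product $(1+\lambda_1^t\lambda_2^t)W^{t-1}$. The inner product of the left-hand sides is within $\varepsilon_t$ of $W^t$. Thus $W^t\ge(1+\lambda_1^t\lambda_2^t)W^{t-1}-\varepsilon_t$, which proves (10) at $t$.

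Next, summing the third coordinate of (3) gives
$$\sum_tv_{i,3}^t\ge\tfrac34\sum_t\mu_i^t-2G\ge0.72N .$$
Since $v_{i,3}^t\le1$, each player has $v_{i,3}^t<1/4$ in at most $2N/5$ rounds. In at least $N/5$ rounds, both players therefore have $v_{i,3}^t\ge1/4$.

Fix such a round and a player. As $\delta\le1/200$, the coefficient $\lambda'$ of Lemma 4.1 satisfies $\lambda'G\ge1/4-6\delta\ge1/5$. Comparing the two bounds of that lemma gives
$$\lambda_i^t\ge\lambda'-\frac{7\delta}{\|\bar Y_i^{t-1}\|}\ge\frac1{5G}-\frac7{100G}\ge\frac1{10G}.$$
Now (10) yields
$$G^2\ge W^T\ge\omega\Big(1+\frac1{100G^2}\Big)^{N/5}\ge\omega\exp\Big(\frac N{1000G^2}\Big).$$
Taking logarithms completes the proof. ∎

## Appendix B. Proof of the Clock Lemma

**Proof (Lemma 4.3).** Let $\epsilon=1/(20\Gamma K)$. Players 1 and 2 each have $D$ *filler* actions, $D$ *push* actions, and one *done* action. Let $f_i^t,q_i^t,z_i^t$ be the probabilities of these three sets, and put $q^t=q_1^t$. The expected losses of player $i\in\{1,2\}$ are
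$$\text{filler: }1,\qquad\text{push: }\epsilon+2z_{-i}^t,\qquad\text{done: }f_{-i}^t/2 .$$
Player 3 has $D$ *closed* actions with loss $0$ and one *open* action with expected loss $3-4z_2^t$. These formulas are affine in the opponents' strategies, so they define a game.

*Regret bounds.* Adding the regrets of players 1 and 2 against their done actions, and dropping nonnegative terms, gives
$$\sum_{t\le T}\Big[\tfrac12(f_1^t+f_2^t)+\epsilon(q_1^t+q_2^t)+2q_2^tz_1^t\Big]\le2K. \tag{11}$$
In particular, $\sum_tq^t\le40\Gamma K^2$ and $\sum_t(1-z_2^t)\le41\Gamma K^2$. Player 3's regret against its open action is $\sum_t(1-g^t)(1-4(1-z_2^t))$. Hence
$$\sum_t(1-g^t)\le K+164\Gamma K^2\le200\Gamma K^2.$$

*The initial push.* We have $f_i^1\ge1/3$. If both done probabilities are at most $1/D\le\epsilon$ through a round $t\le\Gamma K$, then
$$L_i^t(\text{done})-L_i^t(\text{push})\ge\tfrac16-3\epsilon t>0.$$
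By (4) and induction, $z_i^t\le1/D$ for all $t\le\Gamma K$. Together with (11), this gives
$$\sum_{t\le\Gamma K}q^t\ge\Gamma K-4K-1\ge\Gamma K/2 .$$

*The choice of $t_0$.* Let $t_0$ be the first $t\ge1$ with $\sum_{s\le t}z_2^s\ge3t/4$. The preceding bounds imply $\Gamma K<t_0\le164\Gamma K^2$. The open action trails the closed actions after each round $1\le t<t_0$. So $g^t\le1/D$ for $t\le t_0$.

*The end of the push.* Let $\Delta^t=L_1^t(\text{push})-L_1^t(\text{filler})$. Its increments are at least $2z_2^t-1\ge-(1-z_2^t)$, and $\Delta^{t_0}\ge t_0/2>9K$. We claim that $\Delta^t>0$ for $t_0\le t\le T$.

If the claim holds before $t$, then (4) gives $q_1^s\le f_1^s$ for $t_0<s\le t$. For these rounds,
$$1-z_2^s=f_2^s+q_2^s\le f_2^s+q_2^sz_1^s+(1-z_1^s)\le f_2^s+q_2^sz_1^s+2f_1^s .$$
By (11), the right-hand side sums to at most $9K$. Hence $\Delta^t\ge\Delta^{t_0}-9K>0$, proving the claim. It follows that $\sum_{t>t_0}q^t\le\sum_tf_1^t\le4K$. ∎

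## Appendix C. Proofs for the Upper Bound

Write $\Delta_t=\|u^t-u^{t-1}\|_\infty$. Note that $|u_a^t|\le1$, $|u_a^t-u_b^t|\le1$, $|h_a^t|\le\tau^t$, and $\chi^0=0$. We use three consequences of (7) and $p\tau^t=\eta\sigma^t$.

- **(S1)** Moving $s_a^t$ by at most $2\tau^t$ changes each of its powers with exponent in $[-p-1,p+1]$ by a factor of at most $2$.
- **(S2)** The ratio $\nu_a^t/\nu_a^{t-1}$ lies in $[1/4,4]$ and equals $1+O(p/\sigma^{t-1})$. Also, $|\tau^t-\tau^{t-1}|\le\eta/p$.
- **(S3)** $\sum_a\nu_a^t\le(\sigma^t)^{-2}$ and $p/\sigma^t\le\eta$.

**Proof (Lemma 4.4).** Fix $1\le t\le T$, and let quantities without a time index refer to time $t-1$. Taylor's theorem, (S1), and the concavity of $Z\mapsto Z^{1/(p-1)}$ give
$$\Psi^t-\Psi\le\Psi\Big(-\frac1Z\sum_as_a^{-p}u_a^t+p\|u^t\|_{t-1}^2\Big).$$
Since $\langle x^t,u^t\rangle=0$, we have $\sum_a(s_a+h_a)^{-p}u_a^t=0$. By the mean value theorem and (S1),
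$$s_a^{-p}-(s_a+h_a)^{-p}=p\,\alpha_as_a^{-p-1}h_a\qquad\text{for some }\alpha_a\in[\tfrac12,2].$$
Put $\hat u=h/\tau$. Using $2\hat u_au_a^t\ge(u_a^t)^2-(u_a^t-\hat u_a)^2$, we obtain
$$\frac1Z\sum_as_a^{-p}u_a^t=p\tau\sum_a\nu_a\alpha_a\hat u_au_a^t\ge p\tau\Big(\tfrac14\|u^t\|_{t-1}^2-\|u^t-\hat u\|_{t-1}^2\Big).$$
Because $\tau\ge8$ and $\eta\le p\tau\Psi\le e\eta$, it follows that
$$\Psi^t-\Psi\le-\frac\eta8\|u^t\|_{t-1}^2+e\eta\,\|u^t-\hat u\|_{t-1}^2 .$$
By (8) and (S3),
$$p^2\|u^t-\hat u\|_{t-1}^2\le2\eta^2\Delta_t^2+2p^2\|\chi^{t-1}\|_{t-1}^2.$$
By (S2), $\|u^t\|_{t-1}^2\ge\frac14\|u^t\|_t^2$. Multiplying the bound on $\Psi^t-\Psi$ by $p^2/\eta$ and summing over $t$ proves the lemma. ∎

**Proof (Lemma 4.5).** Fix a player and $1\le t<T$. Comparing the two minima at their minimizers gives
$$|h_a^t-h_a^{t-1}|\le|\tau^tu_b^t-\tau^{t-1}u_b^{t-1}|+\tfrac12|u_a^t-u_b^t|$$
for some $b$ that forms a near-tie with $a$ at time $t$ or $t-1$. For this $b$,
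$$|u_a^t-u_b^t|\le\chi_a^t+\chi_a^{t-1}+2\Delta_t,\qquad|\tau^tu_b^t-\tau^{t-1}u_b^{t-1}|\le|u_b^t|+\tau^{t-1}\Delta_t .$$
Let $\zeta_a=p\log\frac{s_a^t+h_a^t}{s_a^{t-1}+h_a^{t-1}}$, so that $x_a^{t+1}\propto x_a^te^{-\zeta_a}$. The bounds above imply
$$|\zeta_a|\lesssim\frac p{s_a^t}\big(|u_a^t|+\chi_a^t+\chi_a^{t-1}\big)+\eta\Delta_t\lesssim1 .$$
The vector $\sqrt{x^{t+1}}$ is the Euclidean normalization of $\sqrt{x^t}e^{-\zeta/2}$. Normalizing a vector at most doubles its distance to a unit vector, so
$$\big\|\sqrt{x^{t+1}}-\sqrt{x^t}\big\|^2\lesssim\sum_ax_a^t\zeta_a^2 .$$
Hölder's inequality gives
$$Z^t\le d^{1/p}\Big(\sum_b(s_b^t)^{-p}\Big)^{1-1/p}\le e\,\sigma^t\sum_b(s_b^t)^{-p}.$$
Together with (S1), this yields $x_a^t\lesssim\sigma^t(s_a^t)^{-p}/Z^t\le(s_a^t)^2\nu_a^t$. Using (S2), we conclude that
$$\sum_{t=1}^{T-1}\big\|\sqrt{x^{t+1}}-\sqrt{x^t}\big\|^2\lesssim V+B+\eta^2E .$$

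We now use a standard inequality (Ha and Luo, 2026, Lemma A.4). For product distributions with marginals $x_j$ and $x_j'$, and any $[0,1]$-valued function $f$,
$$|\mathbb E_xf-\mathbb E_{x'}f|^2\le\sum_j\big\|\sqrt{x_j}-\sqrt{x_j'}\big\|^2 .$$
Each coordinate of $u_i^t$ is a difference of two such expectations. Therefore
$$\|u_i^{t+1}-u_i^t\|_\infty^2\le4\sum_j\Big\|\sqrt{x_j^{t+1}}-\sqrt{x_j^t}\Big\|^2.$$
Summing over $t$ and using $\|u_i^1-u_i^0\|_\infty\le1$ finishes the proof. ∎

**Proof (Lemma 4.6).** Fix a pair $(a,b)$, and write
$$D_t=s_a^t-s_b^t,\qquad v_t=D_t-D_{t-1}=u_a^t-u_b^t,\qquad\rho_t=\min\{\nu_a^t,\nu_b^t\}.$$
Let $I_t$ indicate a near-tie at time $t$. At a near-tie, $|D_t|\le2\tau^t$, so $\nu_a^t\le2\rho_t$ by (S1). Hence
$$B\le2p^2\sum_{a,b}\sum_{t=1}^T\rho_tv_t^2I_t. \tag{12}$$

Define $F(D,v,\tau)=v\operatorname{sgn}(D)\min\{|D|,3\tau|v|\}$. Moving $D$ in the direction of $v$ cannot decrease $F$. At a near-tie, both $|D_t|$ and $|D_{t-1}|$ are at most $3\tau^t|v_t|$. Thus
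$$v_t^2I_t\le F(D_t,v_t,\tau^t)-F(D_{t-1},v_t,\tau^t).$$
The definition of $F$ also gives
$$
\begin{aligned}
|F(D,v,\tau)|&\le3\tau v^2,\\
|F(D,v,\tau)-F(D,v,\tau')|&\le3v^2|\tau-\tau'|,\\
|F(D,v,\tau)-F(D,v',\tau)|&\le3\tau(|v|+|v'|)\,|v-v'| .
\end{aligned}
$$
Since $D_0=0$, summation by parts yields
$$\sum_{t=1}^T\rho_tv_t^2I_t\le\rho_TF(D_T,v_T,\tau^T)+\sum_{t=1}^{T-1}\Big[\rho_tF(D_t,v_t,\tau^t)-\rho_{t+1}F(D_t,v_{t+1},\tau^{t+1})\Big].$$
In each bracket, change $\rho$, then $\tau$, then $v$. By (S2), $|\rho_{t+1}-\rho_t|\tau^t\lesssim\eta\rho_t$. Also $|v_{t+1}-v_t|\le2\Delta_{t+1}$. The right-hand side is therefore at most a constant times
$$\rho_T\tau^T+\sum_{t=1}^{T-1}\Big[\eta\rho_tv_t^2+\rho_t\tau^t(|v_t|+|v_{t+1}|)\Delta_{t+1}\Big]. \tag{13}$$

It remains to sum over pairs. For any vector $f$, (S3) and Cauchy–Schwarz give
$$\sum_{a,b}\rho_t\le\frac d{(\sigma^t)^2},\qquad\sum_{a,b}\rho_t(f_a-f_b)^2\le4d\|f\|_t^2,\qquad\sum_{a,b}\rho_t|f_a-f_b|\le\frac{2d\|f\|_t}{\sigma^t}.$$
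Apply these to (13) with $f=u^t$ and $f=u^{t+1}$. Using (12), (S2), and $p\tau^t=\eta\sigma^t$, we get
$$B\lesssim\eta d\Big(\frac p{\sigma^T}+V+p\sum_{t=1}^{T-1}\big(\|u^t\|_t+\|u^{t+1}\|_{t+1}\big)\Delta_{t+1}\Big)\lesssim\eta d\,\big(1+V+\sqrt{VE}\big),$$
where the last step uses (S3) and Cauchy–Schwarz over $t$. ∎
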